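\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{High-Power Optimal Inputs under Impulsive Noise:\\ A Continuous Component for Stable Noise with $\alpha<1/2$ and Constellation Size Bounds for Mixed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the capacity-achieving input of the scalar channel whose noise is the sum of a Gaussian and a symmetric $\alpha$-stable variable, $0<\alpha<2$. The constraint is $\mathbb{E}|X|^p\leq P_0$, with any $p>0$ and large $P_0$. When the Gaussian part is absent and $\alpha<1/2$, the optimal input is shown not to be discrete. It has a smooth positive density on a set carrying all but a vanishing fraction of its mass, and it approaches the generalized Gaussian law in total variation. Any Gaussian part, however weak, makes the support finite. For a fixed nonzero Gaussian part, the support size lies between the orders $P_0^{4/(3p)}$ and $(P_0\log P_0)^{2/p}$. Without a Gaussian part, it is at least of order $P_0^{2\alpha/((2\alpha-1)p)}$ for $\alpha>1/2$, and at least exponential in $P_0^{1/p}$ for $\alpha=1/2$. Whether the support is finite for pure stable noise with $1/2\leq\alpha<1$ is left open.
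\end{abstract}

\section{Introduction}
Impulsive noise (IN) is often modeled by a symmetric $\alpha$-stable (S$\alpha$S) law \cite{NS}, and a receiver usually sees it together with white Gaussian noise (WGN). For this channel, Qi and Wang \cite{QW} bounded the capacity under a $p$-th moment constraint with $1\leq p<\alpha$. Their bounds meet at high power, where a generalized Gaussian input is asymptotically optimal, and they shape constellations by quantizing that input. They regard the exact capacity-achieving input as an unsolved problem. For shaping, the first questions about it are whether it is a constellation at all and, if so, how many points it has.

The available general results point toward discreteness. Smith's argument \cite{Smith} was extended to other noises by Tchamkerten \cite{Tch}, and to general costs by Fahs and Abou-Faycal \cite{FA}. The latter proved that under stable noise and a moment constraint the optimal input has compact support, for every $\alpha<2$. Their discreteness theorem needs an analytic noise density. It therefore does not cover S$\alpha$S noise with $\alpha<1$, whose density is infinitely differentiable but not analytic. The non-discrete optimal inputs that we know of come from explicit solutions. These exist when the cost is matched to the noise (see the examples in \cite{FA}), or for special non-smooth noises such as uniform noise \cite{Stap,Zhang}.

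The number of mass points is well understood for WGN under a peak constraint $A$. Dytso \emph{et al.} \cite{DYPS} proved the bound $O(A^2)$, and Abbott and Machta \cite{AM} predicted the order $A^{4/3}$. Firdaus, Barletta and Dytso \cite{FBD} recently proved a lower bound of that order, and Li \cite{Li} and Fan \emph{et al.} \cite{Fan} found the exact asymptotics. We know of no comparable result for IN.

Let $L=P_0^{1/p}$, where $\mathbb{E}|X|^p\leq P_0$ is the constraint, and let $\gamma_g$ be the scale of the WGN. The contributions below hold for every $p>0$ and all sufficiently large $L$.
\begin{itemize}
\item First, for pure S$\alpha$S noise with $\alpha<1/2$, no discrete input achieves capacity (Theorem~\ref{th1}). On a set of probability $1-o(1)$, the optimal input has a smooth density whose ratio to the generalized Gaussian density tends to one. This includes the ordinary power constraint $p=2$.
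\item Second, we bound the size of the optimal support (Theorems~\ref{th2} and~\ref{th3}). For fixed $\gamma_g>0$ and any $\alpha\in(0,2)$, it lies between the orders $(L/\gamma_g)^{4/3}$ and $(L/\gamma_g)^2(\log L)^{2/p}$. For $\gamma_g=0$, it is at least of order $L^{2\alpha/(2\alpha-1)}$ if $\alpha>1/2$, and at least $e^{cL}$ if $\alpha=1/2$.
\end{itemize}

The density and the lower bounds come from one local estimate. Let $e^{-\psi}$ be the characteristic function of the noise. Roughly, if the optimal input looks smooth up to frequency $k$ on an interval, then it does so up to a fixed multiple of $k$ on an interval shorter by $O(\psi(k)^2/k)$. These losses are summable exactly when $\int_1^\infty\psi(\xi)^2\xi^{-2}d\xi<\infty$, that is, when $\gamma_g=0$ and $\alpha<1/2$.

The closest earlier argument is that of \cite{FBD}, which also tests the optimality condition against a weight and bounds a commutator. There the output is compared with a constant, and the noise kernel tolerates exponential weights. Here there is no explicit comparison profile, and the kernel has polynomial tails. We therefore compare the solution with its own low-frequency part, and replace the channel at each frequency by one with exponential tails.

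\section{Preliminary}
This section fixes the model and derives some basic estimates from the optimality condition. Logarithms are natural.

\subsection{Channel Noise Model}
The channel is $Y=X+N$ with $N=N_G+N_I$, where $X$, $N_G$ and $N_I$ are independent and
\begin{equation}
\mathbb{E}e^{i\xi N}=e^{-\psi(\xi)},\qquad \psi(\xi)=\gamma_g^2\xi^2+|\gamma_s\xi|^\alpha .
\end{equation}
Here $0<\alpha<2$, $\gamma_s>0$ and $0\leq\gamma_g\leq\bar\gamma$, for an arbitrary fixed $\bar\gamma$. We use the exact density $f_N$ rather than the approximation in \cite{QW}, and write $T$ for convolution with $f_N$. Clearly
\begin{equation}\label{doubling}
t^\alpha\psi(\xi)\leq\psi(t\xi)\leq t^2\psi(\xi),\qquad t\geq1.
\end{equation}
We extend $\psi$ analytically from each half-line to the corresponding half-plane $\pm\operatorname{Re}z>0$. Then $|\psi(z)|\leq\psi(|z|)$.

Fix $p>0$ and $a\in(0,1)$. The positive constants $c,C$ may change from line to line and depend only on $\alpha,\gamma_s,\bar\gamma,p,a$. All statements for large $L$ are uniform in $\gamma_g\in[0,\bar\gamma]$.

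The S$\alpha$S density is smooth and positive, with a tail expansion that can be differentiated termwise \cite[Ch.~2]{Zol}. This gives the following bounds, which survive convolution with the Gaussian:
\begin{equation}\label{tails}
c(1+|y|)^{-1-\alpha}\leq f_N(y)\leq C(1+|y|)^{-1-\alpha},\qquad |f_N'|+|f_N''|\leq Cf_N .
\end{equation}

\subsection{Problem formulation}
The capacity is $\mathcal C(P_0)=\sup\{h(Y)-h(N):\mathbb{E}|X|^p\leq P_0\}$. We use the following facts from \cite[Sec.~IV]{FA}, which apply by \eqref{tails}. The supremum is attained by a law $\mu$ that meets the constraint with equality. If $Y$ is its output, there is $\lambda>0$ such that
\begin{gather}
\mathcal C(P)\leq\mathcal C(P_0)+\lambda(P-P_0)\quad\text{for all }P>0,\label{slope}\\
\lambda(|x|^p-P_0)+h(Y)+T\log f_Y(x)\geq0\quad\text{for all }x,\label{kkt0}
\end{gather}
with equality in \eqref{kkt0} on $\supp\mu$. Entropy is strictly concave and $e^{-\psi}$ has no zeros, so $\mu$ is unique and hence symmetric. Let $M(P_0)\leq\infty$ be the number of points in its support.

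We normalize by setting
\begin{equation}
\nu=e^{h(Y)-\lambda P_0}\mu,\qquad q=T\nu,\qquad u=\log q,\qquad V(x)=\lambda|x|^p.
\end{equation}
The optimality condition becomes
\begin{equation}\label{kkt}
r\triangleq Tu+V\geq0\ \text{ on }\mathbb{R},\qquad r=0\ \text{ on }\supp\nu .
\end{equation}
The maximum-entropy input used in \cite{QW} has the generalized Gaussian density
\begin{equation}
f_L(x)=\frac{1}{ZL}\exp\Big(-\frac{|x|^p}{pL^p}\Big),\qquad Z=\int e^{-|t|^p/p}dt,\qquad L=P_0^{1/p}.
\end{equation}

\begin{lemma}\label{lem1}
As $L\to\infty$, we have $\lambda P_0\to1/p$ and $\nu(\mathbb{R})/(ZL)\to1$.
\end{lemma}
\begin{IEEEproof}
Comparison with the input $f_L$ gives $h(Y)\geq\log(ZL)+1/p$. For $B>0$, let $\varphi(t)=\min\{|t|^p/p,\,B+2\log(1+|t|)\}$. The quantity $\sup_t|\varphi(t+z)-\varphi(t)|$ is at most $C_B\log(2+|z|)$ and tends to zero with $z$. By \eqref{tails} and dominated convergence, $\mathbb{E}\varphi(Y/L)\leq1/p+o(1)$. Gibbs' inequality yields
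\[
h(Y/L)\leq\mathbb{E}\varphi(Y/L)+\log\int e^{-\varphi}\leq\frac1p+\log(Z+2e^{-B})+o(1).
\]
Since $B$ is arbitrary, $h(Y)=\log(ZL)+1/p+o(1)$. Now \eqref{slope} with $P=tP_0$ gives $p^{-1}\log t\leq\lambda P_0(t-1)+o(1)$ for each $t>0$. Letting $t\to1$ from both sides proves the first limit, and the second follows.
\end{IEEEproof}

Define the windows $\mathcal I=[aL/2,\,2L/a]$ and $\mathcal J=[aL/3,\,3L/a]$.

\begin{lemma}\label{lem2}
(i) For large $L$ and all $x,y$,
\[
|u'|+|u''|\leq C,\qquad |u(x+y)-u(x)|\leq C\log(2+|y|),\qquad \nu([x,x+1])\leq C .
\]
There are also constants $c_*,C_*>0$ such that $q\leq C_*$ on $\mathbb{R}$ and $q\geq c_*$ on $\mathcal J$.

(ii) As $L\to\infty$, $\sup_{\mathcal J}r\to0$.

(iii) Along any sequence with $L_i\to\infty$ and $x_i\in\mathcal I$, we have $u(x_i+\cdot)+V(x_i)\to0$ locally uniformly, and $e^{V(x_i)}\nu(x_i+\cdot)$ converges vaguely to Lebesgue measure.
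\end{lemma}
\begin{IEEEproof}
(i) By \eqref{tails}, $|q'|+|q''|\leq Cq$ and $q(x+y)\leq C(1+|y|)^{1+\alpha}q(x)$. This proves the bounds on $u$, and also $|Tu-u|\leq C$. Then \eqref{kkt} gives $u\geq-V-C$ everywhere and $u\leq C$ on $\supp\nu$. The first inequality and Lemma~\ref{lem1} give $q\geq c_*$ on $\mathcal J$. The second gives $\nu([x-1,x+1])\leq Cq(x)\leq C$ for $x\in\supp\nu$. Hence every unit interval has bounded mass, and $q\leq C_*$.

(ii) We compare the input with its translates. By \eqref{kkt}, the symmetry of $f_N$, and $\log t\leq t-1$,
\[
\int r(x+z)\,d\nu(x)=\int q(y)\log\frac{q(y+z)}{q(y)}\,dy+\int[V(x+z)-V(x)]\,d\nu(x)\leq\int[V(x+z)-V(x)]\,d\nu(x).
\]
By (i), $q(y)\leq C\nu([y-R,y+R])+CR^{-\alpha}$ for $R\geq1$. So we can fix $R$ such that
\begin{equation}\label{dense}
\nu([y-R,y+R])\geq c,\qquad y\in\mathcal J.
\end{equation}
For $|z|\leq R$ we have $|V(x+z)+V(x-z)-2V(x)|\leq CL^{-p}(1+|x|)^{p-2}$. Integration over $|z|\leq R$ therefore gives
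\[
\int_{\mathcal J}r\leq CL^{-p}\int(1+|x|)^{p-2}d\nu\leq C(L^{-p}+L^{-1})\log L .
\]
The last step uses (i) for $|x|\leq L$, and $\int|x|^pd\nu\leq CL^{p+1}$ for $|x|>L$. Since $r$ is nonnegative and uniformly Lipschitz on $\mathcal J$, (ii) follows.

(iii) By (i), every subsequence has a further subsequence along which $\gamma_g$ converges, the functions converge locally uniformly to a bounded $u_\infty$, and the measures converge vaguely to some $\nu_\infty$ with bounded mass on unit intervals. Let $T_\infty$ be the limiting noise operator. By (ii) and dominated convergence, $T_\infty u_\infty=0$.

Wiener's theorem \cite[Ch.~9]{Rudin} says that convolution with an integrable kernel whose Fourier transform has no zeros is injective on $L^\infty$. Hence $u_\infty=0$, and so $T_\infty\nu_\infty=1$. Applying the theorem to mollifications of $\nu_\infty-dx$ gives $\nu_\infty=dx$.
\end{IEEEproof}

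\section{Local Improvement of the Optimality Condition}
Lemma~\ref{lem2} shows that $r$ is small and $u$ is nearly flat in the window. In this section we show that these two properties improve each other.

\subsection{Scales and filters}
Let $\epsilon>0$ be a small constant. It is required only to be less than an absolute constant times $c_*/C_*$. For a large real number $n$, called the level, define $k,K>0$ and four other scales by
\begin{equation}
\psi(k)=10^{-4}n,\qquad \psi(K)=20n,\qquad m=\lceil20n\rceil,\qquad \kappa=\frac{\epsilon k}{n},\qquad \ell=\frac{20m}{\kappa},\qquad d=1000\,\ell .
\end{equation}
A plus sign marks the same objects at the next level $n_+=1.1n$. By \eqref{doubling}, for large $n$,
\begin{equation}\label{scales}
1.1^{1/2}\leq\frac{k_+}{k}\leq1.1^{1/\alpha},\qquad \frac\kappa2\leq\kappa_+\leq k,\qquad \max\{\psi(9k),\psi(3k_+)\}\leq\frac{n}{100},\qquad d\leq C\frac{\psi(k)^2}{k}.
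\end{equation}
We write $A\lesssim B$ for $A\leq n^CB$. The numbers $k,K,\kappa,d$ and their reciprocals are all $\lesssim1$.

We use the classical cutoffs of Ehrenpreis \cite[Ch.~1]{Hor}. Let $\phi$ be the indicator of $[-3/2,3/2]$ convolved with the uniform density on $[-1/4,1/4]$ and with $m$ copies of the uniform density on $[-1/(4m),1/(4m)]$. Then $\phi=1$ on $[-1,1]$, $\phi=0$ outside $[-2,2]$, and $|\phi^{(j)}|\leq(4m)^j$ for $j\leq m$. The \emph{filter} $\Pi_t$ with cutoff $t$ is the Fourier multiplier with symbol $\phi(\xi/t)$. Its kernel is even and has integral one. Being a product of sinc functions, it is bounded by $Ct(1+t|x|)^{-2}$. Put $Q=1-\Pi_k$.

Introduce two weights and their norms:
\[
W(x)=(1+|x|/d)^{10n},\quad \|F\|_*=\sup\frac{|F|}{W},\qquad w(x)=\frac{1}{\cosh2\kappa x},\quad \|F\|_w^2=\int w|F|^2 .
\]
Since $\kappa d\geq100n$,
\begin{equation}\label{weights}
wW^2\leq2e^{-\kappa|x|},\qquad \|F\|_w\lesssim\|F\|_*,\qquad \int_{|x|>d}wW^2\lesssim e^{-100n}.
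\end{equation}
Moreover, $\|(1+|x|)^C\|_*\lesssim1$. Because $W(d)=2^{10n}$, we also have
\begin{equation}\label{locglob}
|F(x)|\lesssim(1+|x|)^C\ \text{on }\mathbb{R}\quad\Longrightarrow\quad\|F\|_*\lesssim\sup_{[-d,d]}|F|+e^{-6n}.
\end{equation}

\begin{lemma}\label{lem3}
Let $\chi$ be the symbol of a filter, of one minus a filter, or of a difference of two filters, with levels $n$ or $n_+$ and cutoffs at least $\kappa/2$. Let $H$ be analytic near the union of the discs $|z-\xi|\leq\kappa/4$, $\xi\in\supp\chi$, with $|H(z)|\leq A(1+|\xi|/K)^{-2}$ on each disc. Then the kernel $G$ with symbol $\chi H$ satisfies
\[
\|G*F\|_*\lesssim Ae^{n/100}\|F\|_*,\qquad \|G*\nu\|_\infty\lesssim A .
\]
Polynomials of degree at most $10n$ are reproduced by the filters, and are annihilated by $G$ if $\chi$ vanishes near zero.
\end{lemma}
\begin{IEEEproof}
For $j\leq m$ we have $|\chi^{(j)}|\leq2(16m/\kappa)^j$. Cauchy's estimate gives $|H^{(j)}(\xi)|\leq(4m/\kappa)^jA(1+|\xi|/K)^{-2}$ on $\supp\chi$. By Leibniz's rule and $m$ integrations by parts,
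\[
|G(x)|\leq CAK\min\{1,(\ell/|x|)^m\}.
\]
With Lemma~\ref{lem2}(i), this bounds $G*\nu$. For $t\geq1$ we have $W(t\ell)\leq t^{10n}e^{n/100}$, so $\int|G|W\lesssim Ae^{n/100}$. The first bound follows from $W(x-y)\leq W(x)W(y)$. The moments of $G$ up to order $10n$ exist and are given by the derivatives of its symbol at zero, which proves the last claim.
\end{IEEEproof}

In particular, let $\Delta$ be a difference of two of the filters $\Pi_\kappa,\Pi_k,\Pi_{4k},\Pi^+_{\kappa_+},\Pi^+_{k_+}$. By \eqref{scales}, Lemma~\ref{lem3} applies with $H=e^\psi$ and $A=4e^{n/100}$. We denote the resulting operator by $T^{-1}\Delta$.

\subsection{A substitute channel}
The next lemma replaces $T$, above frequency $k$, by an operator that almost commutes with $w$. Its second part uses conjugation by exponentials, as in the method of Combes and Thomas \cite{CT}.

\begin{lemma}\label{lem4}
There is a convolution operator $S$, with an even real kernel bounded by $CKe^{-4\kappa|x|}$, that has the following properties.

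(i) The bounds of Lemma~\ref{lem3} hold for $(T-S)Q$ with $A=Ce^{-10n}$, and for $S^{-1}\Pi_k$ with $A=Ce^{n/100}$.

(ii) Let $v$ be a function of polynomial growth, and let $\eta$ be a signed measure with uniformly bounded variation on unit intervals. Then, with an absolute constant $C_1$,
\[
\Big|\int w\,Sv\,d\eta-\int w\,v\,S\eta\Big|\leq C_1\epsilon\,\|v\|_w\|S\eta\|_w .
\]
\end{lemma}
\begin{IEEEproof}
In the strip $|\operatorname{Im}z|\leq1/(4m)$, either $|z|\leq1/2$ or $\operatorname{Re}z^{2m}\geq0$. Hence $1+z^{2m}$ has positive real part and modulus at least $\frac34\max\{1,|z|^{2m}\}$. The function $b(z)=(1+z^{2m})^{1/(2m)}$ is analytic there, and $|b'/b|\leq1$. On the strip $\Sigma=\{|\operatorname{Im}z|\leq k/(16m)\}$, define
\[
\Lambda(z)=\frac k4\,\frac{b(4z/k)}{b(z/(4K))},\qquad s(z)=\frac{e^{-\psi(\Lambda(z))}}{1+(z/(4K))^{2m}} .
\]
For small $\epsilon$, $\Sigma$ contains $\{|\operatorname{Im}z|\leq4\kappa\}$.

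The function $\Lambda$ is even and increases from $k/4$ to $4K$ on $[0,\infty)$. On $\Sigma$ we have $|\Lambda'/\Lambda|\leq5/k$, so $|\log(\Lambda(z)/\Lambda(\operatorname{Re}z))|\leq1/m$. Thus $|\Lambda|\leq5K$ and $\operatorname{Re}\psi(\Lambda)\geq0.9\,\psi(|\Lambda|)$. It follows that $s$ is analytic and zero-free on $\Sigma$, with
\begin{equation}\label{symbol}
|s(z)|\leq C(1+|z|/K)^{-2},\qquad \Big|\frac{s'}{s}\Big|\leq\frac{10\psi(5K)}{k}+\frac{m}{2K}\leq\frac{6000\,n}{k}.
\end{equation}
Let $S$ have symbol $s$. Shifting the contour to $\operatorname{Im}z=\pm4\kappa$ gives the kernel bound.

(i) Take $z\in\Sigma$ with $\operatorname{Re}z\geq k/2$; the other side is symmetric. If $|z|\leq2K$, then $\Lambda(z)=z(1+O(4^{-m}))$, and so $|s(z)-e^{-\psi(z)}|\leq Cn4^{-m}$. If $|z|\geq2K$, then $|\Lambda(z)|\geq K$, and so
\[
|s(z)|\leq Ce^{-18n}(1+|z|/K)^{-2},\qquad |e^{-\psi(z)}|\leq e^{-18n(|z|/K)^\alpha}.
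\]
In both cases $|s(z)-e^{-\psi(z)}|\leq Ce^{-10n}(1+|z|/K)^{-2}$. For $z\in\Sigma$ with $|z|\leq3k$, we have $|\Lambda(z)|\leq4k$ and $|1/s(z)|\leq2e^{n/100}$. Lemma~\ref{lem3} now applies to both operators.

(ii) Let $J_\pm$ have the symbols $s(\xi)/s(\xi\mp2i\kappa)$. By \eqref{symbol}, these symbols differ from one by $O(\epsilon)$ on $|\operatorname{Im}\xi|\leq2\kappa$, with an absolute constant. The Paley--Wiener and Plancherel theorems give
\[
\|F\|_{1/w}^2\triangleq\int\frac{|F|^2}{w}=\frac1{4\pi}\sum_\pm\int|\hat F(\xi\pm i\kappa)|^2d\xi .
\]
So $J_\pm-1$ has norm $O(\epsilon)$ on $L^2(1/w)$. The positive functions $\frac12we^{\pm2\kappa x}$ sum to one. Therefore $\frac12w\sum_\pm e^{\pm2\kappa x}J_\pm$ is also within $O(\epsilon)$ of the identity on this space. Applying its inverse to $wv$ gives a function $\tilde v$ with
\[
v=\frac12\sum_\pm e^{\pm2\kappa x}J_\pm\tilde v,\qquad \|\tilde v-wv\|_{1/w}\leq C_1\epsilon\|v\|_w .
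\]
The choice of $J_\pm$ ensures that $S(e^{\pm2\kappa x}J_\pm\tilde v)=e^{\pm2\kappa x}S\tilde v$. Hence $wSv=S\tilde v$. Since $\tilde v\in L^1$, Fubini's theorem gives $\int wSv\,d\eta=\int\tilde v\,S\eta$. The claim follows from the Cauchy--Schwarz inequality.
\end{IEEEproof}

\subsection{The improvement step}
Fix $c_0>0$ such that $e^{-V}\geq3c_0$ on $\mathcal I$ for all large $L$. Call a point $x$ \emph{good at level $n$} if
\begin{equation}
r(x)\leq e^{-2n}\qquad\text{and}\qquad|u(x)-\Pi_\kappa u(x)|\leq e^{-n}.
\end{equation}

\begin{proposition}\label{prop}
There are constants $n_*$ and $L_*$ such that the following holds for $n\geq n_*$ and $L\geq L_*$. Suppose that $d\leq aL/12$ and $I=[x_0-d,x_0+d]\subset\mathcal I$. Suppose also that every point of $I$ is good at level $n$, and that $\Pi_k\nu\geq c_0$ on $I$. Then $x_0$ is good at level $n_+$, and
\begin{equation}\label{increment}
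\big|\partial^j(\Pi^+_{k_+}-\Pi_k)\nu(x_0)\big|\leq(3k_+)^je^{-n/2}\qquad\text{for all }j\geq0 .
\end{equation}
\end{proposition}
\begin{IEEEproof}
Measure $x$ from $x_0$, so that $I=[-d,d]$ and $V(x)=\lambda|x_0+x|^p$. Put
\[
D=\lfloor10n\rfloor,\qquad u_0=\Pi_\kappa u,\qquad v_0=u-u_0,\qquad v_1=u-\Pi_{4k}u .
\]

\emph{Step 1: Weighted bounds.} Lemma~\ref{lem2}(i) and the kernel bound for the filters give $|v_0|+|v_1|\leq C\log n$ on $\mathbb{R}$. Hence $e^{u_0}+e^{|v_0|}\lesssim1$ and $|u_0(x)|\leq C\log(n(2+|x|))$. Also $\|u\|_*\lesssim1$ and $r(x)\leq C(1+|x|)^C$. By \eqref{locglob},
\begin{equation}\label{start}
\|r\|_*+\|v_0^2\|_*\lesssim e^{-2n},\qquad\|v_0\|_*\lesssim e^{-n}.
\end{equation}

Let $V_0$ be the Taylor polynomial of $V$ of degree $D-1$. Its $j$-th coefficient is at most $Cx_0^{-j}$ in modulus. It follows that $|V-V_0|\leq C(2|x|/x_0)^D$ on $\mathbb{R}$: sum the tail of the series if $|x|\leq x_0/2$, and bound $V$ and $V_0$ separately otherwise. Since $2d/x_0\leq1/3$,
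\begin{equation}\label{cost}
\|V-V_0\|_*\lesssim e^{-10n}.
\end{equation}

For each difference $\Delta$ listed after Lemma~\ref{lem3}, \eqref{kkt} gives $\Delta u=T^{-1}\Delta(r-V+V_0)$. Therefore
\begin{equation}\label{gap}
\|\Delta u\|_*\lesssim e^{-1.98n}.
\end{equation}
Thus the part of $u$ between the frequencies $\kappa$ and $4k$ is much smaller than the assumed bound on $v_0$.

\emph{Step 2: The low frequencies of the output.} Let $g=\sum_{j=0}^Du_0^j/j!$. Its spectrum lies in $[-2D\kappa,2D\kappa]\subset[-k/2,k/2]$. From $|e^{u_0}-g|\leq e^{-D}\exp(e|u_0|)$ we obtain $\|e^{u_0}-g\|_*\lesssim e^{-10n}$. Since $q=e^{u_0+v_0}$,
\[
q-g-gv_1=(e^{u_0}-g)(1+v_1)+e^{u_0}(e^{v_0}-1-v_0)+e^{u_0}(v_0-v_1).
\]
By \eqref{start} and \eqref{gap}, the right side has $\|\cdot\|_*\lesssim e^{-1.98n}$. The spectrum of $v_1$ avoids $(-4k,4k)$, so that of $gv_1$ avoids $(-3k,3k)$. Hence $\Pi_k(g+gv_1)=g$, and Lemma~\ref{lem3} gives
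\begin{equation}\label{lowq}
\|\Pi_kq-e^{u_0}\|_*\lesssim e^{-1.97n}.
\end{equation}

We also have $\|q-g\|_*\lesssim e^{-n}$, and the location of the spectrum of $g$ implies
\[
(\Pi^+_{k_+}-\Pi_k)\nu=T^{-1}(\Pi^+_{k_+}-\Pi_k)(q-g).
\]
Lemma~\ref{lem3} with $H(z)=(iz)^je^{\psi(z)}$ and $A=4(3k_+)^je^{n/100}$ proves \eqref{increment}, uniformly in $j$.

\emph{Step 3: Passing to the substitute channel.} Define
\[
v=Qu+S^{-1}\Pi_kr,\qquad \zeta=SQ\nu .
\]
The identities $r=Tu+V$ and $q=T\nu$ give
\begin{align*}
r-Sv&=(T-S)Qu+Q(V-V_0),\\
v-v_0&=(\Pi_\kappa-\Pi_k)u+S^{-1}\Pi_kr,\\
\zeta-(q-e^{u_0})&=(S-T)Q\nu+e^{u_0}-\Pi_kq .
\end{align*}
By Lemma~\ref{lem4}(i) and \eqref{start}--\eqref{lowq}, the first line has $\|\cdot\|_*\lesssim e^{-9n}$, and the other two have $\|\cdot\|_*\lesssim e^{-1.97n}$.

On $I$ we can write $q-e^{u_0}=q(1-e^{-v_0})=\theta v_0$, where $c_*/2\leq\theta(x)\leq2C_*$. Using \eqref{weights}, we obtain
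\begin{equation}\label{aligned}
\|v-v_0\mathbf 1_I\|_w+\|\zeta-\theta v_0\mathbf 1_I\|_w\leq\delta,\qquad\delta=n^Ce^{-1.97n}.
\end{equation}

\emph{Step 4: Using the equality on the support.} Since $r$ vanishes on $\supp\nu$,
\begin{equation}\label{complement}
0=\int wr\,d\nu=\int wr\,\Pi_k\nu+\int w\,Sv\,d(Q\nu)+\int w(r-Sv)\,d(Q\nu).
\end{equation}
We have $\|\Pi_k\nu\|_\infty\lesssim1$, so the variation of $Q\nu$ on every unit interval is $\lesssim1$. By \eqref{weights}, the third term has modulus at most $\delta^2$. Since $r\geq0$, the first term is at least $c_0\int_Iwr-\delta^2$.

Put $E=\|v_0\mathbf 1_I\|_w$. By Lemma~\ref{lem4}(ii) and \eqref{aligned}, the second term is at least
\[
\int wv\zeta-C_1\epsilon\|v\|_w\|\zeta\|_w\geq\Big(\frac{c_*}{2}-2C_1C_*\epsilon\Big)E^2-C\delta E-C\delta^2 .
\]
With $\epsilon\leq c_*/(8C_1C_*)$, this is at least $c_*E^2/8-C\delta^2$. Thus \eqref{complement} yields
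\begin{equation}\label{energy}
\int_Iw\,(r+v_0^2)\lesssim e^{-3.94n}.
\end{equation}

\emph{Step 5: Pointwise bounds.} By Lemma~\ref{lem2}(i), the second derivatives of $r$ and $v_0$ are bounded by $C$ on $I$. Let $\tau=e^{-1.3n}$. For large $n$, we have $\tau\leq d$ and $w\geq1/2$ on $[-\tau,\tau]$. For $F=r$ and $F=v_0$, Taylor's formula gives
\[
|F(0)|\leq\frac1{2\tau}\int_{-\tau}^\tau|F|+C\tau^2.
\]
With \eqref{energy}, this gives $r(0)\lesssim e^{-2.6n}$ and $|v_0(0)|\lesssim e^{-1.3n}$. Finally, $u-\Pi^+_{\kappa_+}u=v_0+(\Pi_\kappa-\Pi^+_{\kappa_+})u$, and the last term is bounded by \eqref{gap}. So $x_0$ is good at level $1.1n$ when $n$ is large.
\end{IEEEproof}

\section{Optimal Input and Constellation Size Bounds}
We now iterate Proposition~\ref{prop}. Let $n_i=1.1^in_0$, where $n_0\geq n_*$ is fixed so large that $k_0\geq1$ and $\sum_ie^{-n_i/2}\leq c_0$. Here $k_i$ and $d_i$ denote the scales at level $n_i$. Let $\nu_i=\Pi_{k_i}\nu$, with the filter of that level.

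By Lemma~\ref{lem2} and dominated convergence, all of $\mathcal I$ is good at level $n_0$ for large $L$, and $\sup_{\mathcal I}|\nu_0-e^{-V}|\to0$. This is uniform in $\gamma_g$, because the cutoffs at level $n_0$ stay in a compact subset of $(0,\infty)$.

Let $\mathcal I_0=\mathcal I$, and obtain $\mathcal I_{i+1}$ by removing a length $d_i$ from both ends of $\mathcal I_i$. Suppose that
\begin{equation}\label{budget}
\sum_{i<J}d_i\leq\frac{aL}{12}.
\end{equation}
Then $\mathcal I_J\supset[aL-1,\,L/a+1]$. By induction, Proposition~\ref{prop} shows that $\mathcal I_J$ is good at level $n_J$ and that
\begin{equation}\label{iterate}
\sup_{\mathcal I_J}|\nu_J-e^{-V}|\leq\sup_{\mathcal I}|\nu_0-e^{-V}|+\sum_{i<J}e^{-n_i/2}\leq2c_0 .
\end{equation}
In particular $c_0\leq\nu_J\leq2$ on $\mathcal I_J$, which supplies the positivity needed for the next step.

\subsection{Asymptotic analysis for $\alpha<1/2$}
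For pure IN with $\alpha<1/2$, the iteration never stops.

\begin{theorem}\label{th1}
Let $\gamma_g=0$, $0<\alpha<1/2$, $p>0$ and $0<a<1$. For all sufficiently large $P_0$, the restriction of the capacity-achieving input $\mu$ to $\{aL\leq|x|\leq L/a\}$ has a positive, infinitely differentiable density $f_X$. In particular, no discrete input achieves capacity. Moreover,
\begin{equation}
\lim_{P_0\to\infty}\ \sup_{aL\leq|x|\leq L/a}\Big|\frac{f_X(x)}{f_L(x)}-1\Big|=0,\qquad \lim_{P_0\to\infty}\|\mu-f_L\,dx\|_{\mathrm{TV}}=0 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
By \eqref{scales}, $d_i\leq Ck_i^{2\alpha-1}$, and $k_i$ grows geometrically. Hence $\sum_id_i$ is finite and independent of $L$. For large $L$, condition \eqref{budget} holds for every $J$.

Since $k_{i+1}\leq Cn_i^{1/\alpha}$, \eqref{increment} shows that $\nu_i$ and each of its derivatives converge uniformly on $[aL-1,\,L/a+1]$. On the other hand, the Fourier transform of $\nu_i$ converges boundedly to that of $\nu$, so $\nu_i\to\nu$ as distributions. Thus $\nu$ has a smooth density in the interior of this interval.

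By \eqref{iterate}, this density is at least $c_0$ and differs from $e^{-V}$ by at most $o(1)+\sum_ie^{-n_i/2}$. The density does not depend on $n_0$, which may be taken arbitrarily large. Its ratio to $e^{-V}$ therefore tends to one uniformly. Lemma~\ref{lem1} and the symmetry of $\mu$ give the first limit.

The $f_L$-probability of $\{aL\leq|x|\leq L/a\}$ is independent of $L$ and tends to one as $a\to0$. This gives the second limit.
\end{IEEEproof}

\subsection{Lower bound}
In the remaining cases, the last frequency reached by the iteration bounds the gaps in the support. Define
\[
\Phi(\xi)=\int_1^\xi\frac{\psi(t)^2}{t^2}\,dt .
\]
Below, $L/\gamma_g$ is read as $\infty$ when $\gamma_g=0$.

\begin{theorem}\label{th2}
Let $0<\alpha<2$, $0\leq\gamma_g\leq\bar\gamma$, $p>0$ and $0<a<1$, and let $P_0$ be sufficiently large. If $\xi\geq1$ and $\Phi(\xi)\leq cL$, then every $x$ with $aL\leq|x|\leq L/a$ is within distance $C/\xi$ of $\supp\mu$. Consequently,
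\begin{equation}\label{lower}
M(P_0)\geq c\min\Big\{\Big(\frac{L}{\gamma_g}\Big)^{4/3},\,\Theta_\alpha(L)\Big\},\qquad
\Theta_\alpha(L)=\begin{cases}L^{2\alpha/(2\alpha-1)},&\alpha>1/2,\\ e^{cL},&\alpha=1/2,\\ \infty,&\alpha<1/2.\end{cases}
\end{equation}
\end{theorem}
\begin{IEEEproof}
We use a standard band-limited test function. For $B\geq2$, let
\[
\omega(t)=(B^2-t^2)\Big(\frac{\sin(t/6)}{t/6}\Big)^6.
\]
It is integrable, with spectrum in $[-1,1]$. It is nonnegative on $[-B,B]$ and at least $B^2/2$ on $[-1,1]$. For $|t|\geq B$, it satisfies $-6^6t^{-4}\leq\omega(t)\leq0$.

Assume \eqref{budget} and $k_J\geq B$, and let $x_0\in[aL,L/a]$. We have $c_0\leq\nu_J\leq2$ on $[x_0-1,x_0+1]$. By Lemma~\ref{lem2}(i), $|\nu_J|\leq Ck_J$ everywhere. The filter $\Pi_{k_J}$ fixes $\omega(k_J(\cdot-x_0))$, so
\[
k_J\int\omega(k_J(x-x_0))\,d\nu(x)=\int\omega(t)\,\nu_J(x_0+t/k_J)\,dt\geq c_0B^2-C-Ck_J^{-2},
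\]
where $C$ does not depend on $B$ or $n_0$. Fix $B$ so that the right side is positive, and then fix $n_0$ so that $k_0\geq B$. It follows that $\nu$ has mass within distance $B/k_J$ of $x_0$.

Given $\xi$, take the largest $J$ with $k_J\leq\xi$, or $J=0$ if there is none. By \eqref{scales}, $k_J\geq c\xi$ and $d_i\leq C(\Phi(k_{i+1})-\Phi(k_i))$. Hence \eqref{budget} holds when $\Phi(\xi)\leq cL$. Together with symmetry, this proves the first claim, and $M(P_0)\geq cL\xi$ follows.

Finally, $\Phi(\xi)\leq C\gamma_g^4\xi^3+C\int_1^\xi t^{2\alpha-2}dt$. The first term permits $\xi\leq c(L/\gamma_g^4)^{1/3}$. The second permits $\xi\leq cL^{1/(2\alpha-1)}$, $\xi\leq e^{cL}$ and every $\xi$, respectively, in the three cases. This proves \eqref{lower}.
\end{IEEEproof}

\subsection{Upper bound}
When $f_N$ is entire, the support can be bounded by counting complex zeros, as in \cite{DYPS}. One differentiation removes the non-analytic cost.

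\begin{theorem}\label{th3}
Let $0<\alpha<2$, $0\leq\gamma_g\leq\bar\gamma$ and $p>0$, and let $P_0$ be sufficiently large. Then $\supp\mu\subset[-A_L,A_L]$ with $A_L=CL(\log L)^{1/p}$, and
\begin{equation}
M(P_0)\leq C(A_L/\gamma_g)^2\quad\text{if }\gamma_g>0,\qquad M(P_0)\leq CA_L^{\alpha/(\alpha-1)}\quad\text{if }\alpha>1 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof of Lemma~\ref{lem2}(i) gives $u(0)\geq-C$, and hence $r(x)\geq\lambda|x|^p-C\log(2+|x|)$. By Lemma~\ref{lem1}, $r(x)\geq1$ for $|x|\geq A_L$ if the constant in $A_L$ is large. This bounds the support.

Put $G(x)=x\,Tu''(x)+(1-p)\,Tu'(x)$. For $x>0$,
\begin{equation}\label{rolle}
(x^{1-p}r'(x))'=x^{-p}G(x).
\end{equation}
Both $r$ and $r'$ vanish at every positive support point. By Rolle's theorem and symmetry, $M(P_0)$ is at most three plus twice the number of zeros of $G$ in $(0,A_L)$.

By \eqref{dense}, there is a support point in $[1,A_L]$. Integrating \eqref{rolle} from that point and using $r(A_L)\geq1$, we find $x_*\in[1,A_L]$ with $|G(x_*)|\geq A_L^{-p-2}$.

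If $\gamma_g>0$, the Gaussian factor gives $\|f_N(\cdot+iy)\|_1\leq e^{y^2/(4\gamma_g^2)}$. If $\alpha>1$, then
\[
\|f_N(\cdot+iy)\|_1\leq C\|e^{-\psi(\xi)-y\xi}\|_{H^1}\leq\exp(C+C|y|^{\alpha/(\alpha-1)}),
\]
where $H^1$ is the Sobolev space. Since $u'$ and $u''$ are bounded, $G$ is entire in either case, with $|G(z)|\leq C(1+|z|)\|f_N(\cdot+i\operatorname{Im}z)\|_1$. Jensen's formula bounds the number of its zeros in $|z-x_*|\leq A_L$ by
\[
\log_2\max_{|z-x_*|=2A_L}\frac{|G(z)|}{|G(x_*)|}.
\]
Both estimates follow.
\end{IEEEproof}

\textbf{Remarks}: For $\alpha<1/2$, Theorems~\ref{th2} and~\ref{th3} give
\[
c(L/\gamma_g)^{4/3}\leq M(P_0)\leq C(L/\gamma_g)^2(\log L)^{2/p}
\]
uniformly in $0<\gamma_g\leq\bar\gamma$. At a fixed large power, the optimal constellation is therefore finite for each such $\gamma_g$, but its size grows at least like $\gamma_g^{-4/3}$ as the WGN vanishes. For any $\alpha\in(0,2)$ and fixed $\gamma_g>0$, the same bounds hold once $L$ is large enough, depending on $\gamma_g$. This includes the range $1\leq p<\alpha$ of \cite{QW}. The exponent $4/3$ is the one known to be exact for peak-limited WGN \cite{Li,Fan}, but we have not proved a matching upper bound here.

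Theorem~\ref{th1} does not exclude atoms near the origin or in the tails, although their total mass must tend to zero. The value $1/2$ is the point at which the exponent in \eqref{lower} diverges. We have not shown that the input is discrete for $\gamma_g=0$ and $1/2\leq\alpha<1$, so it is not proved to be the exact threshold.

\section{Conclusions}
This paper examined the exact optimal input of impulsive-noise channels under a $p$-th moment constraint at high power. For pure S$\alpha$S noise with $\alpha<1/2$, almost all of its mass is carried by a smooth density, which approaches the generalized Gaussian density. A nonzero Gaussian component turns it into a finite constellation, whose size was bounded from both sides. The density and the lower bounds are governed by the single integral $\int\psi(\xi)^2\xi^{-2}d\xi$. Matching upper bounds, and discreteness for pure stable noise with $1/2\leq\alpha<1$, remain open.

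\begin{thebibliography}{99}
\bibitem{NS} C. L. Nikias and M. Shao, \emph{Signal Processing with Alpha-Stable Distributions and Applications}. Wiley, 1995.
\bibitem{QW} T. Qi and J. Wang, ``Capacity bounds and low-complexity constellation shaping under mixed Gaussian-impulsive noise,'' arXiv:2311.08804.
\bibitem{Smith} J. G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inf. Control}, vol. 18, no. 3, pp. 203--219, 1971.
\bibitem{Tch} A. Tchamkerten, ``On the discreteness of capacity-achieving distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 11, pp. 2773--2778, 2004.
\bibitem{FA} J. Fahs and I. Abou-Faycal, ``On properties of the support of capacity-achieving distributions for additive noise channel models with input cost constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 2, pp. 1178--1198, 2018. Section numbers refer to arXiv:1602.00878.
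\bibitem{Stap} J. Stapmanns, C. Dias, L. Eilers, T. K\"uhn, and J.-P. Pfister, ``Phase transitions of the additive uniform noise channel with peak amplitude and cost constraint,'' arXiv:2510.12427.
\bibitem{Zhang} Y. Zhang, ``Capacity of uniform noise channels under average input power constraints,'' arXiv:2607.14352.
\bibitem{DYPS} A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, ``The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 4, pp. 2006--2022, 2020.
\bibitem{AM} M. C. Abbott and B. B. Machta, ``A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit,'' \emph{J. Stat. Phys.}, 2019, arXiv:1710.09351.
\bibitem{FBD} I M. T. H. Firdaus, L. Barletta, and A. Dytso, ``An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel,'' arXiv:2612.01667.
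\bibitem{Li} L. Li, ``Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow,'' arXiv:2612.10235.
\bibitem{Fan} L. Fan, J. Zou, J. Gao, and J. Wang, ``Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel,'' arXiv:2612.08808.
\bibitem{Zol} V. M. Zolotarev, \emph{One-Dimensional Stable Distributions}. Amer. Math. Soc., 1986.
\bibitem{Rudin} W. Rudin, \emph{Functional Analysis}, 2nd ed. McGraw-Hill, 1991.
\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.
\bibitem{CT} J. M. Combes and L. Thomas, ``Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators,'' \emph{Commun. Math. Phys.}, vol. 34, pp. 251--270, 1973.
\end{thebibliography}

\end{document}
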